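# When Is Sub-Homogeneity Necessary? Converse Perron–Frobenius Theorems for Discrete-Time Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear Perron–Frobenius theory guarantees that a multi-agent system with a positive equilibrium converges, whatever its graph, if its local rules are type-K order-preserving and sub-homogeneous. We prove converses to this result. We consider libraries of scalar $C^1$ rules that satisfy the Kamke-like sign condition and settle under constant inputs, and all finite directed networks that can be built from a library, with constant inputs allowed. We assume a nondegeneracy condition, which holds if the library contains one consensus rule with two active neighbors. Then all equilibria of all networks are stable if and only if a single change of the scalar state variable makes the steady-state response of every rule sub-homogeneous. The same condition characterizes convergence in all networks that have an equilibrium, provided their trajectories are bounded. For a library containing a consensus rule, stability under all periodic switchings holds if and only if the rules themselves are sub-homogeneous in a common coordinate. If they are not, and they preserve arbitrarily large compact intervals, they can emulate every monotone Boolean network.

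## 1 Introduction

The designer of a Multi-Agent System (MAS) often chooses the local rules without knowing how many agents will use them or how the agents will be connected. A useful stability condition must then be checked on each rule separately and must cover every network.

Deplano, Franceschelli and Giua [1] obtained such a condition from nonlinear Perron–Frobenius theory [2] and a theorem of Jiang [3]. Suppose that each rule is sub-homogeneous, has positive derivative in the agent's own state, and has nonnegative derivatives in the states of its neighbors. Then every network with a positive equilibrium converges. Later work treats general cones [4] and an additive version of sub-homogeneity [5]. Systems that are non-expansive in a prescribed norm of maximum type are characterized in [6, 7].

These results leave open whether sub-homogeneity is one of many mechanisms for topology-independent stability or the only one. The closest converse results that we know construct separable Lyapunov functions or contraction metrics for one given monotone system [8, 9]. They assume asymptotic or exponential stability, and their certificate depends on the whole network. Here we assume only marginal stability, with no uniformity over networks, and seek one certificate for all of them.

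This paper has **three main results**, for scalar rules that satisfy the sign condition above and settle under constant inputs. The first two need the nondegeneracy condition of Definition 3. The third needs a consensus rule in the library.

1. The supremum of the spectral radii of the gain matrices, over all networks and equilibria, is given by a Collatz–Wielandt formula whose unknown is one function of one variable.
2. Stability on all fixed topologies is equivalent to sub-homogeneity of the steady-state responses in a common coordinate. So is convergence, if trajectories are bounded.
3. Stability under all periodic switchings is equivalent to the condition of [1] itself, up to a common change of coordinate.

Several ingredients are borrowed. Steady-state responses and their use in detecting bistability come from Angeli and Sontag [10]. Our certificate adapts the first-passage construction of subinvariant vectors [11], and the resulting formula is analogous to the theorems of Berger–Wang [12] and Barabanov [13] on the joint spectral radius. Oscillations in long feedback rings are classical [14], as are stable subharmonics of periodic monotone systems [15]. We use center-stable manifolds as in [16]. The sufficiency proofs are variations on known arguments [3, 17]. The main contribution is necessity.

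Section 2 fixes the model and Section 3 states the results. Section 4 contains the proofs, Section 5 gives examples, and Section 6 concludes.

## 2 Background

Let $X=(0,\infty)$. Vectors are ordered componentwise, and $u<v$ means strict inequality in every component. We write $\|\cdot\|$ for the maximum norm and $\rho$ for the spectral radius. A trajectory is *bounded* if it lies in a compact subset of $X^n$. Equilibria are always taken in $X^n$, and *stable* means Lyapunov stable.

### 2.1 Multi-agent systems

**Definition 1 (Local rule).** A *rule* with $d\ge1$ slots is a $C^1$ function $g:X\times X^d\to X$ such that

- $\partial g/\partial x>0$ and $\partial g/\partial y_j\ge0$ everywhere;
- for every $y$ the equation $g(x,y)=x$ has a solution, and $\partial g/\partial x<1$ at every solution. ∎

The first requirement is the Kamke-like condition of [1]. The second says that an agent settles when its inputs are constant.

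Every zero of $x\mapsto g(x,y)-x$ is a downward crossing, so the zero is unique. We denote it by $h(y)$ and call $h$ the *characteristic* of $g$. By the implicit function theorem $h$ is $C^1$, and
$$\partial_jh(y)=\frac{\partial g/\partial y_j}{1-\partial g/\partial x}\big(h(y),y\big)\ge0 .$$
Since $g$ is strictly increasing in $x$,
$$g(x,y)\text{ lies strictly between }x\text{ and }h(y)\text{ whenever }x\ne h(y).\tag{1}$$

**Definition 2 (Library and network).** A *library* $\mathcal L$ is a nonempty set of rules, finite or infinite. A *network* over $\mathcal L$ consists of finitely many agents. Agent $i$ has a rule $g_i\in\mathcal L$, and each of its slots reads either an agent or a constant in $X$. If $y^i(x)$ is the vector of values read by agent $i$, the dynamics is
$$x(k+1)=f(x(k)),\qquad f_i(x)=g_i\big(x_i,y^i(x)\big).\qquad ∎$$

A constant input is a stubborn agent, with $x_i(k+1)=x_i(k)$. Such agents satisfy the hypotheses of the stability theorem in [1].

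An agent may read itself or read one neighbor in several slots. This is only a convenience. Take $D$ larger than the number of slots of every agent, replace each agent by copies indexed by $\mathbb Z/D\mathbb Z$, and let slot $j$ of copy $s$ read copy $s+j$ of the original neighbor. The new graph is simple, and its synchronous states reproduce the original dynamics.

Every network map is *type-K order-preserving*: $u\le v$ implies $f(u)\le f(v)$, with $f_i(u)<f_i(v)$ if $u_i<v_i$. We are interested in two properties of a library.

- **(B)** In every network that has an equilibrium, all trajectories are bounded.
- **(C)** In every network that has an equilibrium, every trajectory converges to an equilibrium.

Property (C) is the conclusion of the stability theorem of [1] for positive initial states. It implies (B).

**Definition 3 (Tunability).** A family $\mathcal P$ of $C^1$ functions $X^d\to X$, where $d$ may vary, is *tunable* if for every $c\in X$ there are $p\in\mathcal P$, a point $y$ and slots $j\ne l$ such that
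$$p(y)=y_j=c,\qquad \partial_jp(y)\ne0,\qquad \partial_lp(y)\ne0 .$$
A library is *tunable* if the family of its characteristics is. ∎

In words, an agent can rest at the same level as one of its neighbors while responding to that neighbor and to a second input.

A *consensus rule* satisfies $g(c,c\mathbf 1)=c$ for all $c$. A library is tunable if it contains a consensus rule with two *active* neighbors, that is, two slots with positive derivative at every consensus state. No further condition is placed on its other rules.

A library is *confining* if every compact subset of $X$ lies in a compact interval $K\subset X$ with $g(K\times K^d)\subseteq K$ for all its rules. A confining library has property (B). Every library of consensus rules is confining.

### 2.2 Sub-homogeneity in a coordinate

A *coordinate* is an increasing homeomorphism $\psi$ from $X$ onto an open subinterval of $X$. We put $\varphi=\log\psi$.

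A nondecreasing function $p:X^d\to X$ is *sub-homogeneous in $\psi$* if $\tilde p=\psi\circ p\circ\psi^{-1}$ satisfies $\alpha\tilde p(z)\le\tilde p(\alpha z)$ whenever $0<\alpha\le1$ and both sides are defined. This is equivalent to
$$|\varphi(p(y))-\varphi(p(y'))|\le\max_j|\varphi(y_j)-\varphi(y'_j)|\qquad\text{for all }y,y'.\tag{2}$$
Indeed, in the variables $u=\varphi(y)$, sub-homogeneity says that adding $t\mathbf 1$, $t\ge0$, raises the value by at most $t$. Together with monotonicity this gives (2) for nearby points, and hence on the whole convex domain. The converse is immediate.

**Definition 4 (Weight).** A *$\lambda$-weight* for a family $\mathcal P$ is a lower semicontinuous, locally bounded function $w:X\to X$ such that
$$\sum_j|\partial_jp(y)|\,w(y_j)\le\lambda\,w(p(y))\qquad\text{for all }p\in\mathcal P\text{ and all }y.\tag{3}$$
∎

### 2.3 Equilibria and periodic switching

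Given a network, put $H_i(x)=h_i(y^i(x))$. The equilibria are the fixed points of $H$. The *gain matrix* at an equilibrium $\bar x$ is $A=DH(\bar x)\ge0$, and
$$Df(\bar x)=I-\Theta(I-A),\tag{4}$$
where $\Theta$ is diagonal with entries in $(0,1)$.

For a nonnegative matrix $A$, the inequality $Av\ge\lambda v$ with $0\ne v\ge0$ gives $\rho(A)\ge\lambda$. The inequality $Av\le\lambda v$ with $v>0$ gives $\rho(A)\le\lambda$. Applying (4) to a Perron vector of either matrix therefore yields
$$\rho(Df(\bar x))>1\iff\rho(A)>1.\tag{5}$$
We define $\rho(\mathcal L)$ as the supremum of $\rho(A)$ over all equilibria of all networks over $\mathcal L$.

A *period map* is a finite composition of network maps over $\mathcal L$ on one set of agents. Rules, neighbors and constant inputs may all change from step to step. Its fixed points are the trajectories of the periodically switched MAS that repeat with the switching schedule.

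## 3 Main results

The first theorem replaces infinitely many spectral conditions by linear inequalities for one scalar function.

**Theorem 5 (Collatz–Wielandt formula).** *Let $\mathcal L$ be a tunable library and let $\lambda>0$. Then $\rho(\mathcal L)\le\lambda$ if and only if the characteristics of $\mathcal L$ have a $\lambda$-weight.* ∎

The theorem includes the critical case $\lambda=\rho(\mathcal L)$. This matters because a library with a consensus rule always has $\rho(\mathcal L)\ge1$.

**Theorem 6 (Fixed topologies).** *For a tunable library $\mathcal L$ the following are equivalent:*

*(i) all characteristics are sub-homogeneous in a common coordinate;*

*(ii) every equilibrium of every network is stable;*

*(iii) $\rho(Df(\bar x))\le1$ at every equilibrium of every network;*

*(iv) the characteristics have a $1$-weight.*

*If these conditions hold, every bounded trajectory of every network converges to an equilibrium. If they fail and (B) holds, some network with an equilibrium has a bounded trajectory that does not converge. Consequently, (C) holds if and only if (B) and (i) hold.* ∎

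The proof also shows that (i) implies (B) when the coordinate maps $X$ onto $X$.

Condition (i) constrains a rule only where the agent is at rest. Under switching, the whole rule matters.

**Theorem 7 (Switching topologies).** *For a library $\mathcal L$ that contains a consensus rule the following are equivalent:*

*(i) all rules, as functions of $(x,y)$, are sub-homogeneous in a common coordinate;*

*(ii) every fixed point of every period map is stable;*

*(iii) $\rho(DP(\bar x))\le1$ at every fixed point of every period map $P$;*

*(iv) the rules have a $1$-weight.*

*If these conditions hold, every bounded trajectory of every period map converges to a fixed point.*

*If they fail and $\mathcal L$ is confining, then for every order-preserving map $F:\{0,1\}^N\to\{0,1\}^N$ there are a period map $P$ and disjoint compact boxes $Q_\sigma$, $\sigma\in\{0,1\}^N$, with nonempty interiors, such that $P(Q_\sigma)\subseteq\operatorname{int}Q_{F(\sigma)}$.* ∎

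Taking $F$ to be a cyclic shift gives open sets of initial states that oscillate forever.

If the library contains the positive linear rules, no change of coordinate is available.

**Corollary 8 (Maximality).** *Let $\mathcal L$ contain the rules $x/2+\alpha y_1+\beta y_2$ for all $\alpha,\beta>0$. Then (C) holds if and only if every characteristic is sub-homogeneous in the usual sense. All fixed points of all period maps are stable if and only if every rule is sub-homogeneous in the usual sense.* ∎

Among the rules of Definition 1, the class of [1] is thus the largest extension of these linear rules that is stable under all periodic switchings.

## 4 Proof of main results

### 4.1 Weights and circuits

**Lemma 9.** *If $\mathcal P$ has a $1$-weight $w$, then every $p\in\mathcal P$ satisfies (2) with $\varphi(x)=\int_1^x dt/w(t)$.*

**Proof.** The function $w$ is Borel, and both $w$ and $1/w$ are locally bounded. Hence $\varphi$ is locally bi-Lipschitz and $(\varphi^{-1})'=w\circ\varphi^{-1}$ almost everywhere.

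Let $\delta$ be the right side of (2). Join $y$ to $y'$ by the path $y(t)$, $0\le t\le1$, that is affine in the variables $\varphi(y_j)$. Then $|\dot y_j|\le\delta w(y_j)$ almost everywhere. By (3), the Lipschitz function $z(t)=p(y(t))$ satisfies $|\dot z|\le\delta w(z)$ almost everywhere. Therefore
$$|\varphi(z(1))-\varphi(z(0))|=\Big|\int_0^1\frac{\dot z}{w(z)}\,dt\Big|\le\delta.\qquad\square$$

A *circuit* over $\mathcal P$ is a finite rooted tree. Each internal node carries a function in $\mathcal P$, whose arguments are the children of the node. Each leaf carries a constant in $X$ or the input variable. We use the same letter for a circuit and for the $C^1$ function $q:X\to X$ that it computes.

For an input leaf $\ell$ at depth $|\ell|$, let $\pi_\ell(c)$ be the product of the partial derivatives along the path from the root to $\ell$, evaluated at input $c$. Then $q'(c)=\sum_\ell\pi_\ell(c)$. We put
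$$\Gamma_\lambda(q,c)=\sum_\ell\lambda^{-|\ell|}\,|\pi_\ell(c)|.$$
A single input leaf has $\Gamma_\lambda=1$ and a single constant leaf has $\Gamma_\lambda=0$. If the functions in $\mathcal P$ are nondecreasing, then $\Gamma_1(q,c)=q'(c)$.

**Lemma 10.** *Let $\mathcal P$ be tunable. If $\Gamma_\lambda(q,1)\le1$ for every circuit with $q(1)=1$, then $\mathcal P$ has a $\lambda$-weight.*

**Proof.** Define
$$w_0(x)=\sup\{\Gamma_\lambda(q,1):q(1)=x\}\in[0,\infty].$$
By hypothesis $w_0(1)=1$. If circuits $q_j$ satisfy $q_j(1)=y_j$, then $q=p(q_1,\dots,q_d)$ satisfies
$$q(1)=p(y),\qquad \lambda\Gamma_\lambda(q,1)=\sum_j|\partial_jp(y)|\,\Gamma_\lambda(q_j,1).$$
The $q_j$ can be chosen independently. Hence $w_0$ satisfies (3), with the convention $0\cdot\infty=0$.

Fix $c\in X$ and take $p,j,l$ as in Definition 3. Apply the implicit function theorem in slot $l$. It gives a neighborhood $U$ of $c$ and $\kappa>0$ such that, for all $x,x'\in U$, some point $y$ has $y_j=x'$, $p(y)=x$ and $|\partial_jp(y)|\ge\kappa$. Thus
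$$\kappa\,w_0(x')\le\lambda\,w_0(x)\qquad(x,x'\in U).$$
The sets $\{w_0=0\}$, $\{w_0=\infty\}$ and $\{0<w_0<\infty\}$ are therefore open. The last contains $1$, so it equals $X$. The same inequality shows that $w_0$ and $1/w_0$ are locally bounded.

Let $w$ be the lower semicontinuous envelope of $w_0$. It is positive and locally bounded. Inequality (3) for $w$ is trivial where $\nabla p(y)=0$. Otherwise choose $x_k\to p(y)$ with $w_0(x_k)\to w(p(y))$. By varying a slot with nonzero derivative, choose $y^k\to y$ with $p(y^k)=x_k$ for large $k$. Taking the lower limit in (3) for $w_0$ at $y^k$ gives (3) for $w$ at $y$. $\square$

### 4.2 Proof of Theorem 5

A circuit over the characteristics that has at least one internal node can be *closed* into a network. Its internal nodes become agents with the corresponding rules, and its input leaves are wired to the root.

**Lemma 11.** *If $q(c)=c$ and $\Gamma_\lambda(q,c)>1$, then the closed circuit has an equilibrium with $\rho(A)>\lambda$.*

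**Proof.** Let $q_i$ be the subcircuit rooted at node $i$. The values $q_i(c)$ form an equilibrium. Choose $\lambda'>\lambda$ with $\Gamma_{\lambda'}(q,c)\ge1$, and put $v_i=\Gamma_{\lambda'}(q_i,c)$.

The number $\lambda'v_i$ is a combination of the partial derivatives of $h_i$. The coefficient is $v_j$ for an internal child $j$, $1$ for an input leaf, and $0$ for a constant leaf. The number $(Av)_i$ is the same combination with $1$ replaced by $v_{\rm root}\ge1$. Hence $Av\ge\lambda'v$. $\square$

**Proof of Theorem 5.** If $w$ is a $\lambda$-weight and $\bar x$ is an equilibrium, the positive vector $v_i=w(\bar x_i)$ satisfies $Av\le\lambda v$. So $\rho(\mathcal L)\le\lambda$. Conversely, if $\rho(\mathcal L)\le\lambda$, Lemma 11 shows that the hypothesis of Lemma 10 holds. $\square$

### 4.3 Proof of Theorem 6

The next lemma gives sufficiency, for both fixed and switching topologies.

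**Lemma 12.** *Let $J$ be an open interval and let $f:J^n\to J^n$ be continuous and type-K order-preserving. Suppose that $H:J^n\to\mathbb R^n$ is non-expansive for $\|\cdot\|$, and that $f_i(u)-u_i$ and $H_i(u)-u_i$ always have the same sign in $\{-,0,+\}$.*

*Then every fixed point of $f$ is stable, and every trajectory in a compact subset of $J^n$ converges to a fixed point. If $J=\mathbb R$ and $f$ has a fixed point, every trajectory lies in a compact set.*

**Proof.** Let $f(e)=e$, so that $H(e)=e$. For $t>0$ with $e\pm t\mathbf 1\in J^n$ we have $H(e+t\mathbf 1)\le e+t\mathbf 1$ and $H(e-t\mathbf 1)\ge e-t\mathbf 1$. The same inequalities hold for $f$, so the cube of radius $t$ about $e$ is forward invariant. This proves the first and last assertions.

The limit set of a trajectory with compact closure in $J^n$ contains a minimal nonempty compact forward invariant set $M$. Minimality gives $f(M)=M$. Let $\underline u$ and $\overline u$ be the componentwise infimum and supremum of $M$. By monotonicity $f(\overline u)\ge\overline u$ and $f(\underline u)\le\underline u$, and the same inequalities hold for $H$.

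Choose $i$ with $\overline u_i-\underline u_i=\|\overline u-\underline u\|$. Then
$$\overline u_i\le H_i(\overline u)\le H_i(\underline u)+\|\overline u-\underline u\|\le\overline u_i .$$
Thus $f_i(\overline u)=\overline u_i$, and the type-K property gives
$$z\in M,\ z_i<\overline u_i\ \Longrightarrow\ f_i(z)<\overline u_i.\tag{6}$$

Take a backward orbit in $M$ of a point with $z_i=\overline u_i$. By (6), it stays in the hyperplane $z_i=\overline u_i$. Its accumulation points form a nonempty compact forward invariant set, which must be $M$. Hence $\underline u_i=\overline u_i$, and $M$ is a single point by the choice of $i$. The trajectory accumulates at a stable fixed point, so it converges to that point. $\square$

A linearly unstable equilibrium does not by itself prevent convergence, since a bistable network may converge from every initial state. The next lemma uses the instability to build another network, in which convergence fails.

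We use the center-stable manifold theorem [18, Theorem III.7] in the following form. At a fixed point of a $C^1$ local diffeomorphism, there are a neighborhood $V$ and an embedded $C^1$ disk $W$ containing every point whose forward orbit stays in $V$. The dimension of $W$ is the number of eigenvalues of modulus at most $1$, counted with multiplicity.

**Lemma 13.** *Let $\mathcal L$ be tunable, with property (B) and $\rho(\mathcal L)>1$. Then some network with an equilibrium has a bounded trajectory that does not converge.*

**Proof.** *Step 1: an amplifying circuit.* Take an equilibrium $\bar x$ with $\rho(A)>1$. Since $\limsup_m(\operatorname{tr}A^m)^{1/m}=\rho(A)$, there are $m$ and $i$ with $(A^m)_{ii}>1$.

Expand the $i$-th component of $H^m$ as a tree. At depth $m$, treat the occurrences of $x_i$ as the input and replace every other $x_j$ by the constant $\bar x_j$. With $c=\bar x_i$, this gives a circuit $q$ such that
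$$q(c)=c,\qquad q'(c)>1,\qquad\text{all input leaves have depth }m.$$

We may assume that $m$ is odd. Indeed, tunability gives a circuit $r$ with one internal node such that $r(c)=c$ and $r'(c)>0$. If $m$ is even, replace $q$ by $r\circ q^k$ with $k$ large.

Replace each input leaf with $\pi_\ell(c)=0$ by the constant $c$. Then replace each subtree without input leaves by its constant value. These changes preserve $q(c)$ and $q'(c)$. Afterwards the subcircuit $q_i$ at every internal node satisfies $q_i'(c)>0$.

*Step 2: a ring.* Let $N\ge3$ be odd. Take $N$ copies of $q$, and wire the input leaves of each copy to the root of the preceding copy, cyclically. Let $f$ be the map of this network and $n$ its number of agents.

For $s\in X$, let $z(s)$ be the state in which node $i$ of every copy has the value $q_i(s)$. At an equilibrium, the root values form a periodic orbit of the nondecreasing function $q$, so they are equal. The equilibria are therefore the states $z(s)$ with $q(s)=s$.

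If $q(s)\ge s$, then $H(z(s))\ge z(s)$, and so $f(z(s))\ge z(s)$ by (1). The trajectory of $z(s)$ is then nondecreasing. If $q(s)\le s$, it is nonincreasing.

For $s$ slightly larger than $c$ we have $q(s)>s$. By (B), the trajectory of $z(s)$ converges, so $q$ has a fixed point above $c$. Likewise it has one below $c$. Since $q'(c)>1$, the fixed point $c$ is isolated. Let $a<c<b$ be the nearest other fixed points. Then $q(s)<s$ on $(a,c)$ and $q(s)>s$ on $(c,b)$.

By Step 1, $z(a)<z(c)<z(b)$. The box $Q=[z(a),z(b)]$ is forward invariant and contains exactly these three equilibria.

*Step 3: the set between the basins.* Choose $s\in(a,c)$ so close to $c$ that $z(a)<z(s)$. The trajectory of $z(s)$ decreases to $z(a)$. Hence $z(a)$ attracts $[z(a),z(s)]$, which is a neighborhood of $z(a)$ in $Q$. Its basin in $Q$ is therefore relatively open, and the same holds for $z(b)$.

Let $\Sigma$ be the complement in $Q$ of the two basins. Choose an open ball in the first basin and a translate of it in the second. Each of the parallel segments joining corresponding points meets $\Sigma$, by connectedness. So the projection of $\Sigma$ along these segments has positive $(n-1)$-dimensional measure.

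*Step 4: $f$ is a local diffeomorphism.* Every simple directed cycle of the ring passes through each root once, and so has the odd length $Nm$. A cycle of odd length is an even permutation. Hence every term in the permutation expansion of $\det Df(x)$ is nonnegative. The diagonal term is positive, so $\det Df(x)>0$ for all $x$.

*Step 5: few trajectories converge to $z(c)$.* The Jacobian at $z(c)$ is $I_N\otimes B+S\otimes E$, where $S$ is the cyclic shift and $B,E$ do not depend on $N$. Its spectrum, with multiplicities, is the union of the spectra of $B+\zeta E$ over $\zeta^N=1$.

The matrix $B+E$ is the Jacobian of the closed circuit, so $\rho(B+E)>1$ by Lemma 11 and (5). Choose $N$ so large that also $\rho(B+e^{2\pi\mathrm i/N}E)>1$. Then the center-stable disk $W$ at $z(c)$ has dimension at most $n-2$.

Every point whose trajectory converges to $z(c)$ lies in $\bigcup_{k\ge0}f^{-k}(W)$. By Step 4, this is a countable union of $C^1$ submanifolds of dimension at most $n-2$. Its projection has $(n-1)$-dimensional measure zero, so some point of $\Sigma$ lies outside it. The trajectory of that point stays in $Q$ and converges to none of the three equilibria. $\square$

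**Proof of Theorem 6.** Assume (i) and pass to the variables $u_i=\varphi(x_i)$. By (1) and (2), Lemma 12 applies to every network. It gives (ii) and the convergence of bounded trajectories. It also gives (B) if $\psi(X)=X$.

The implication (ii)$\Rightarrow$(iii) is the principle of linearized instability. By (5), condition (iii) says that $\rho(\mathcal L)\le1$. Theorem 5 then gives (iv), and Lemma 9 gives (iv)$\Rightarrow$(i).

If the conditions fail and (B) holds, Lemma 13 provides the nonconvergent trajectory. Since (C) implies (B), the last assertion follows. $\square$

The passage from local stability to global convergence also holds with inhibitory couplings.

**Proposition 14.** *Remove the requirement $\partial g/\partial y_j\ge0$ from Definition 1, and read condition (i) of Theorem 6 as inequality (2) for all characteristics. For a tunable library, conditions (i)–(iv) remain equivalent, and they imply that all bounded trajectories converge.*

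**Proof.** Assume (iii). Closing a circuit with $q(c)=c$ gives a gain matrix that is a rank-one perturbation of a nilpotent matrix, with $\det(I-A)=1-q'(c)$. If $q'(c)>1$, then $\det(I-Df)<0$ by (4), so $Df$ has a real eigenvalue above $1$. Hence $q'(c)\le1$ at every fixed point of every circuit.

Now let $q(c)=c$. Label the input leaves with $\pi_\ell(c)\ge0$ by $u$ and the others by $v$. This gives a function $p(u,v)$ with gradient $(\alpha,-\beta)$ at $(c,c)$, where $\alpha+\beta=\Gamma_1(q,c)$. Put $T(u,v)=(p(u,v),p(v,u))$. The first component of $T^{2k}(u,c)$ is a circuit that fixes $c$, and its derivative there is
$$\tfrac12\big((\alpha+\beta)^{2k}+(\alpha-\beta)^{2k}\big).$$
This is at most $1$ for every $k$, so $\Gamma_1(q,c)\le1$. Lemmas 10 and 9 give (iv) and (i).

Assume (i) and use the variables $\varphi(x_i)$. By (1), $\|f(u)-e\|\le\|u-e\|$ for every equilibrium $e$. This gives (ii), and hence (iii).

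Finally, take $M$ and $i$ as in Lemma 12. A point of $M$ with $i$-th component $\underline u_i$ has a preimage $z'\in M$, and (1) forces $H_i(z')\le\underline u_i$. By non-expansiveness, $H_i\le\overline u_i$ on $M$. Now (1) gives (6), and the proof ends as before. $\square$

### 4.4 Proof of Theorem 7

Fix a consensus rule $g\in\mathcal L$ and put
$$\mu(x,y)=g(x,y\mathbf 1),\qquad \mu_0(x,y)=x,\qquad \mu_{k+1}(x,y)=\mu(\mu_k(x,y),y).$$
By (1), $\mu(x,y)$ lies strictly between $x$ and $y$ when they differ. In this subsection circuits are built over the rules, viewed as functions of $d+1$ variables, and they may have several input variables.

**Lemma 15.** *Let the components of $T:X^N\to X^N$ be circuits. There are $n\ge N$, a $C^1$ map $G$, and period maps $P_k$ on $n$ agents such that*
$$P_k(x,x')\to(T(x),G(x))$$
*in $C^1$ on compact subsets of $X^N\times X^{n-N}$.*

**Proof.** We first show that $\mu_k(x,y)\to y$ in $C^1$ on compact sets. The numbers $|\mu_k-y|$ decrease to zero, and the convergence is uniform by Dini's theorem.

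On the diagonal, $0<\partial_x\mu<1$ and $\partial_x\mu+\partial_y\mu=1$. With the derivatives of $\mu$ evaluated at $(\mu_k,y)$, we have
$$\partial_x\mu_{k+1}=\partial_x\mu\cdot\partial_x\mu_k,$$
$$\partial_y\mu_{k+1}-1=\partial_x\mu\cdot(\partial_y\mu_k-1)+(\partial_x\mu+\partial_y\mu-1).$$
On a compact set, the factor $\partial_x\mu$ is eventually at most a constant less than $1$, and the last bracket tends uniformly to zero. This proves the claim.

An agent can therefore copy another agent, or a constant, with arbitrarily small $C^1$ error. Meanwhile the other agents hold their states by applying $g$ with all slots wired to themselves.

Assign an auxiliary agent to each internal node of the circuits and to each output. Process the nodes from the leaves upward. At each node, copy its first argument into its agent, then apply its rule once with the other arguments as neighbors. Finally, copy the results into the output agents, and from there into the first $N$ agents.

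With exact copies this procedure gives a map $(T(x),G(x))$, because every auxiliary agent is overwritten before it is used. Let $P_k$ use $k$ steps for each copy. Composition preserves $C^1$ convergence on compact sets. $\square$

**Proof of Theorem 7.** Under (i), every period map $P$ is type-K order-preserving, and it is non-expansive in the variables $\varphi(x_i)$. Lemma 12 with $H=f=P$ gives (ii) and the convergence of bounded trajectories. As before, (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(i).

The rules form a tunable family. Indeed, at $(c,c\mathbf 1)$ the partial derivatives of the consensus rule sum to $1$, and the first lies in $(0,1)$. If (iv) fails, Lemma 10 therefore gives a circuit with
$$q(c)=c,\qquad q'(c)>1,$$
where $c=1$.

Apply Lemma 15 to $T=q$. The limit map has the fixed point $(c,G(c))$, with eigenvalues $q'(c)$ and $0$. Since $1$ is not an eigenvalue, $P_k$ has a nearby fixed point for large $k$, with an eigenvalue of modulus greater than $1$. So (iii) fails, and the four conditions are equivalent.

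Suppose that they fail and that $\mathcal L$ is confining. Then $q$ preserves a compact interval with $c$ in its interior, so it has nearest other fixed points $a<c<b$. Put
$$a'=\mu(a,c)\in(a,c),\qquad b'=\mu(b,c)\in(c,b).$$
These two levels represent the bits $0$ and $1$. As $s\to\infty$, the circuits $R_s(y)=\mu(q^s(y),c)$ converge locally uniformly to $a'$ on $(a,c)$ and to $b'$ on $(c,b)$.

Choose $\tau$ with
$$a'<\tau<\min\{\mu(a',b'),\mu(b',a')\}.$$
For large $k$ we have $\mu_k(\tau,a')<c<\mu_k(\tau,b')$. Hence $\mu_k(\tau,\theta)=c$ for some $\theta\in(a',b')$. Since $\mu_k$ is strictly increasing in its first argument, the circuit
$$O(y_1,y_2)=\mu_k\big(\mu(y_1,y_2),\theta\big)$$
maps $(a',a')$ into $(a,c)$ and the other three points of $\{a',b'\}^2$ into $(c,b)$. It acts as an OR gate. Choosing $\tau$ between $\max\{\mu(a',b'),\mu(b',a')\}$ and $b'$ gives an AND gate.

These inclusions persist on small disjoint compact intervals $I_0$ and $I_1$ centered at $a'$ and $b'$. After composing the gates with $R_s$ for large $s$, their outputs lie in the interior of the correct interval.

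Every component of $F$ is a formula in AND, OR and constants. So there is a map $T$, whose components are circuits, that sends each box $I_\sigma=\prod_iI_{\sigma_i}$ into the interior of $I_{F(\sigma)}$. Apply Lemma 15 to $T$. Choose a compact interval $K\subset X$ whose interior contains all components of $G$ on these boxes. Then $Q_\sigma=I_\sigma\times K^{n-N}$ and $P=P_k$, for large $k$, have the required properties. $\square$

**Proof of Corollary 8.** The choice $\alpha=\beta=1/4$ is a consensus rule with two active neighbors, so Theorems 6 and 7 apply.

Evaluating (3) for a rule at $x=h(y)$ shows that a $1$-weight for the rules is also a $1$-weight for the characteristics. Given $x,y\in X$, take $y_1=y_2=y$ and $2(\alpha+\beta)=x/y$. Then (3) gives $(x/y)w(y)\le w(x)$.

Hence $w(x)/x$ is constant, and Lemma 9 gives ordinary sub-homogeneity in both statements. The converses follow with $\psi(x)=x$, which maps $X$ onto $X$. $\square$

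## 5 Examples

**Example 1 (Two consensus rules that cannot be mixed).** Consider
$$g_1=x+\varepsilon\sum_{j=1}^3\arctan(y_j-x),\quad 0<\varepsilon<\tfrac13,\qquad g_2=(xy_1y_2)^{1/3}.$$
The first is the consensus protocol used as an example in [1]. It commutes with translations, so it is sub-homogeneous in $\psi(x)=e^x$. The second is homogeneous. Each rule alone therefore has property (C).

Suppose that $w$ is a $1$-weight for both characteristics. For $h_2=\sqrt{y_1y_2}$, inequality (3) says that $t\mapsto e^{-t}w(e^t)$ is midpoint concave. This function is locally bounded and positive on $\mathbb R$, so it is concave and hence constant. We may take $w(x)=x$.

Write $h_1(c,c,c+t)=c+\eta(t)$, where $2\arctan\eta=\arctan(t-\eta)$. The function $\eta$ is odd, bounded and not identically zero. Since $c$ can be arbitrarily large, (3) gives $t\eta'(t)\le\eta(t)$ for all real $t$. Both sides are odd, so equality holds and $\eta$ is linear. This is a contradiction.

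The library $\{g_1,g_2\}$ is tunable and confining. By Theorem 6, some fixed network of these two rules, with stubborn agents, has a bounded trajectory that never converges.

**Example 2 (Fixed and switching topologies differ).** Let
$$g=x+\tfrac12\arctan\big(\sqrt{y_1y_2}-x\big).$$
Its characteristic is $\sqrt{y_1y_2}$, so (C) holds by Theorem 6.

As in Example 1, a $1$-weight for $g$ itself must be a multiple of $x$. With $t=\sqrt{y_1y_2}-x$, inequality (3) becomes $t/(1+t^2)\le\arctan t$, which fails for $t<0$.

So $g$ is sub-homogeneous in no coordinate. No common change of variable brings it under the theorem of [1], although the conclusion of that theorem holds for positive initial states. Under periodic switching, Theorem 7 shows that this single rule emulates every monotone Boolean network.

**Example 3 (Tunability cannot simply be dropped).** Let $g=(x+h(y))/2$ have one slot. Choose $h$ nondecreasing and $C^1$, with $h(y)\ge y$, and with equality exactly when $y=1$ or $y\ge2$.

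A network consists of cycles, and of trees fed by cycles or constants. On a cycle the states are bounded and their sum is nondecreasing. Hence the numbers $h(x_i(k))-x_i(k)$ are summable in $k$. The cycle is thus a summable perturbation of the convergent linear iteration $\frac12(I+S)$, where $S$ is the cyclic shift. It converges, and the trees then converge too.

So (C) holds. However, the equilibrium $\mathbf 1$ of a cycle is unstable, because synchronous states with value in $(1,2)$ tend to $2$. By Lemma 12, $h$ is sub-homogeneous in no coordinate.

## 6 Conclusions and future works

For tunable libraries of scalar cooperative rules, stability on every fixed directed network is equivalent to sub-homogeneity of the characteristics in one coordinate. Under property (B), convergence is equivalent to the same condition. For libraries with a consensus rule, stability under all periodic switchings is equivalent to sub-homogeneity of the rules themselves in one coordinate. In both cases the coordinate is obtained by solving the linear inequalities (3).

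The proofs use scalar states, directed graphs and constant inputs. It remains to find the corresponding characterizations for undirected graphs and for agents with vector states, and to bound the size of the smallest unstable network when (3) has no solution.
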